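\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\prj}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|_{\infty}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE \bf Synchronization of Coupled Oscillators:\\
The Worst-Case Accuracy of the Inverse Taylor Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Taylor expansion of the inverse Kuramoto map gives, for each odd
order $k$, an approximate test for synchronization with edge angles at
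most $\gamma$. For fixed $\gamma\in(0,\pi/2)$, we determine how
inaccurate these tests can be on weighted networks with $n$ nodes. Scale
the natural frequencies by a load, and let $\tau$ be the load at which the
synchronized state first leaves the prescribed angle range. The radius of
convergence and the threshold of every test are at least of order
$\tau/n$. We construct networks on which the radius and all the tests
attain this order simultaneously. On the same networks, rational
approximation of an edge angle to within $\gamma/5$ requires degree linear
in $n$. In the other direction, for fixed $k$, the worst overestimate of
$\tau$ is by a factor of order $n^{1/(k+2)}$. The extremal networks have
widely separated weights, but an underestimate by a smaller power of $n$
already occurs on unweighted graphs.
\end{abstract}

\section{INTRODUCTION}

\paragraph*{Problem description and motivation}

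The synchronized states of a Kuramoto network solve the same equations as
the active power flows in a lossless grid. In both settings one wants to
know how far the natural frequencies, or power injections, can be scaled
before the angle across some edge exceeds a limit $\gamma$. D\"orfler,
Chertkov, and Bullo~\cite{DCB} proposed a test based on the linearized
equations. It is exact on trees and accurate in experiments, although they
observed that it can fail on cycles. Jafarpour and Bullo~\cite{JB} proved
a conservative version using the cutset projection. Error bounds for the
linearization appear in~\cite{HBGW}.

Huang, Jafarpour, and Bullo~\cite{HJB} identified the linearization as the
first term of the Taylor series of the inverse Kuramoto map. Truncating
this series gives a hierarchy of approximate tests. Their later
paper~\cite{JHB} develops a second hierarchy by expanding the flows instead
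of the angles. Both papers give sufficient conditions for convergence, and
both report accurate numerical results at low orders. This suggests that
the convergence estimates might be extended to a fixed fraction of the true
synchronization threshold, and that a test of high enough order might
always be close to that threshold.

It is known from holomorphic embedding methods that complex branch points
can make a power flow series diverge while a real solution exists. Pad\'e
approximants are the usual remedy~\cite{Trias,BS}. To our knowledge,
however, the worst-case size of this gap has not been determined, nor has
the worst-case error of the higher-order tests.

\paragraph*{Contribution}

Fix $\gamma\in(0,\pi/2)$. Let $\tau$ be the load at which the synchronized
state first leaves the prescribed angle range, let $\rho$ be the radius of
convergence, and let $\tau_k$ be the load at which the test of order $k$
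first fails. For both hierarchies and every weighted network with $n$
nodes, we prove
\begin{equation*}
\rho\ge\frac{\tau}{n-1},\qquad
\frac{1}{4(n-1)}\le\frac{\tau_k}{\tau}\le 40k\,n^{1/(k+2)}.
\end{equation*}
Our main result, Theorem~\ref{thm:main}, is that both lower bounds are
attained up to a constant depending only on $\gamma$, by one network for
all $k$. On this network the series diverges on all but an $O(1/n)$
fraction of $[0,\tau]$, and raising the order of the test gains at most a
constant factor. Moreover, no rational function of degree $o(n)$
approximates a certain edge angle to within $\gamma/5$ on $[0,\tau]$.
Theorem~\ref{thm:cycle} shows that the upper bound has the right order in
$n$ for each fixed $k$. These examples use widely separated weights.
Theorem~\ref{thm:unweighted} gives a polynomial underestimate with unit
weights.

Several ingredients have precedents. Lemma~\ref{lem:cut} is a form of the
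no-gain principle for resistor networks~\cite{Wolaver}. Weak coupling
between layers is used in~\cite{SM} to make a resistive circuit compute a
composition of maps; see also~\cite{WSN} on the expressive power of such
circuits. Composing folds to produce many oscillations is familiar from
neural networks~\cite{Telgarsky}. The two main new steps are an almost
lossless fold built from a linear number of sinusoidal couplings, and a
four-path subgraph that defeats all truncation orders at once.

\section{Notation}

Throughout, $G$ is a connected undirected graph with $n\ge2$ nodes, $m$
edges, and weights $a_e>0$. Its incidence matrix is
$B\in\real^{n\times m}$, its diagonal weight matrix is $\cA$, its
Laplacian is $L=B\cA B^\top$, and its cutset projection is
$\prj=B^\top L^\dagger B\cA$. The real and complex vectors with zero sum
form the spaces $\one_n^\perp$ and $\one_\complex^\perp$. Scalar functions
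act on vectors entrywise. The order $k$ is always a positive odd integer.

We use the following classical facts; see~\cite{BE} for (F1)--(F3)
and~\cite{Remmert} for (F4). Here $p$ is a polynomial of degree at most $d$.
\begin{enumerate}[(F1)]
\item (Bernstein) If $|p|\le1$ on $[-T,T]$, then
  $|p(t)|\le\ee^{d|t|/T}$ for all $t\in\complex$.
\item (Bernstein) If $|p|\le1$ on the unit disk, then $|p'|\le d$ there.
\item (Remez) If $|p|\le1$ on a subset of $[0,T]$ of measure at least
  $\delta T$, then $|p|\le(4/\delta)^d$ on $[0,T]$.
\item (Landau) Given distinct nonzero $w_1,w_2\in\complex$, there is $C_0$
  such that $r|f'(0)|\le C_0$ for every holomorphic $f$ on $|t|<r$ that
  vanishes at $0$ and omits $w_1$ and $w_2$.
\end{enumerate}

\section{Kuramoto model and approximate tests}

A \emph{network} is a graph $G$ together with a nonzero vector
$\omega\in\one_n^\perp$ of natural frequencies. At \emph{load} $t$ (a
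parameter, not time), the Kuramoto model is
$\dot\theta=t\omega-B\cA\sin(B^\top\theta)$. Its synchronized states are
given by
\begin{equation}\label{eq:balance}
\mathcal K(x):=B\cA\sin(B^\top x)=t\omega .
\end{equation}
Fix $\gamma\in(0,\pi/2)$. As in~\cite{HJB,JB}, we seek solutions in the
embedded cohesive set, identified with
\begin{equation*}
S^G(\gamma)=\{x\in\one_n^\perp \mid \norm{B^\top x}\le\gamma\}.
\end{equation*}
Such solutions are locally exponentially stable modulo
rotations~\cite[Theorem~10]{JB}.

The injectivity argument of~\cite{HJB} extends to the convex set
$U=\{z\in\one_\complex^\perp\mid\norm{\re B^\top z}<\pi/2\}$. Indeed, if
$z,z+w\in U$ and $w\ne0$, then $w^H(\mathcal K(z+w)-\mathcal K(z))$ equals
\begin{equation*}
\sum_e a_e|(B^\top w)_e|^2\int_0^1\cos\big((B^\top(z+sw))_e\big)\,ds,
\end{equation*}
which has positive real part. So does $w^HD_z\mathcal K\,w$. Hence
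$\mathcal K$ maps $U$ biholomorphically onto an open subset of
$\one_\complex^\perp$. Whenever $t\omega\in\mathcal K(U)$, we write $x(t)$
for the solution in $U$. We call $y(t)=B^\top x(t)$ the \emph{angles} and
$\sin y(t)$ the \emph{flows}. Both are odd in $t$ and real for real $t$.

Let $Y_k$ and $\Phi_k$ be the Taylor polynomials of degree $k$ of $y$ and
$\sin y$ at $t=0$. Let $\rho$ and $\hat\rho$ be the radii of convergence of
these two vector series, so that $\rho\le\hat\rho$. They are the series
of~\cite{HJB} and~\cite{JHB}, evaluated at $t\eta$ with
$\eta=B^\top L^\dagger\omega$. In the notation of~\cite{HJB},
$Y_k(t)=A_1(t\eta)+A_3(t\eta)+\dots+A_k(t\eta)$.

\begin{definition}[\textbf{Thresholds}]
The \emph{angle test} of order $k$ accepts $t$ if
$\norm{Y_k(t)}\le\gamma$. The \emph{flow test} of order $k$ accepts $t$ if
$\norm{\Phi_k(t)}\le\sin\gamma$. Their thresholds $\tau_k$ and
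$\hat\tau_k$ are the largest $T$ such that all of $[0,T]$ is accepted. The
\emph{true threshold} $\tau$ is the largest $T$ such
that~\eqref{eq:balance} has a solution in $S^G(\gamma)$ for all
$t\in[0,T]$.
\end{definition}\smallskip

The flow test of order one is the test of~\cite{DCB}. Since $S^G(\gamma)$
is compact and $\mathcal K(U)$ is open, we have $0<\tau<\infty$ and
$\norm{y(\tau)}=\gamma$.

\section{Accuracy of the approximate tests}

The bounds that hold on all networks come from one observation about cuts.

\begin{lemma}\label{lem:cut}
Let $w\in\real^n$, $c\in\real^m$, and $\delta\ge0$. Suppose that
$B\cA c=0$, and that $c_e(B^\top w)_e>0$ whenever $|(B^\top w)_e|>\delta$.
Then $\norm{B^\top w}\le(n-1)\delta$.
\end{lemma}\smallskip
\begin{proof}
Otherwise two consecutive values in the sorted list of entries of $w$
differ by more than $\delta$. Let $\chi$ be the indicator vector of the
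nodes above this gap. Every edge crossing the gap contributes a positive
term to $\chi^\top B\cA c=\sum_e a_e(B^\top\chi)_ec_e$, and the other edges
contribute zero. Since $G$ is connected, this contradicts $B\cA c=0$.
\end{proof}

\begin{theorem}[\textbf{Bounds for all networks}]\label{thm:bounds}
Every network with $n$ nodes has the following properties:
\begin{enumerate}[(i)]
\item $\displaystyle\hat\rho\ge\rho\ge
  \frac{\tau}{\sin\gamma}\sin\frac{\pi}{2(n-1)}\ge\frac{\tau}{n-1}$;
\item $\tau_k,\hat\tau_k\ge\tau/(4(n-1))$ for every $k$;
\item $\tau_k,\hat\tau_k\le40k\,n^{1/(k+2)}\tau$ for every $k$.
\end{enumerate}
\end{theorem}\smallskip
\begin{proof}
For part (i), set $f=\sin(y(\tau))/\tau$ and
$\kappa=\norm f=\sin(\gamma)/\tau$. Then $B\cA f=\omega$. Let $\mathcal D$
be the open disk $\kappa|t|<\sin(\pi/(2n-2))$. Suppose that
$t\in\mathcal D$ and $t\omega\in\mathcal K(U)$, and write $y(t)=u+\ii v$.
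The real and imaginary parts of $\sin y-tf$ are
\begin{equation*}
\sin u\cosh v-(\re t)f,\qquad \cos u\sinh v-(\im t)f,
\end{equation*}
and both lie in the kernel of $B\cA$. Apply Lemma~\ref{lem:cut} to the
first with $w=\re x$, and then to the second with $w=\im x$. This gives
\begin{equation}\label{eq:apriori}
\begin{split}
\norm u&\le\alpha:=(n-1)\arcsin(\kappa|t|)<\pi/2,\\
\norm v&\le(n-1)\kappa|t|/\cos\alpha .
\end{split}
\end{equation}
So $x(t)$ stays in a compact subset of $U$ when $t$ stays in a compact
subset of $\mathcal D$. The set
$\{t\in\mathcal D\mid t\omega\in\mathcal K(U)\}$ is therefore closed in
$\mathcal D$. It is also open and contains $0$, so $y$ is holomorphic on
$\mathcal D$.

For part (ii), let $|t|\le r:=\tau/(2n-2)$. Convexity of $\arcsin$ on
$[0,1]$ gives $\alpha\le\gamma/2$, and then~\eqref{eq:apriori} gives
$\norm v\le\sin(\gamma/2)$. Thus $\norm y\le\gamma$. Since
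$|\sin y|^2=\sin^2u+\sinh^2v$, and $\sinh s\le1.1s$ for
$0\le s\le\sin(\pi/4)$, we also have $\norm{\sin y}\le\frac32\sin\gamma$.
By Cauchy's estimates, on $|t|\le r/2$ every Taylor polynomial is at most
$\sum_{j\text{ odd}}2^{-j}=\frac23$ times the corresponding bound. Hence
both tests accept $[0,r/2]$.

For part (iii), let $(T,Z,Z^*,\psi)$ be either
$(\tau_k,Y_k,\Phi_k,\sin)$ or $(\hat\tau_k,\Phi_k,Y_k,\arcsin)$. Then
$\norm Z\le\gamma$ on $[-T,T]$. By (F1), $\norm Z\le\ee\gamma$ on the disk
$|t|\le T/k$. The Schwarz lemma gives $\norm Z\le\gamma/7<1/4$ on the disk
of radius $r:=T/(20k)$. There $\psi(Z)$ is odd, holomorphic, and bounded by
$\gamma/6$, and its Taylor polynomial of degree $k$ is $Z^*$. Consequently,
for $s=|t|/r\le1/2$,
\begin{equation*}
\norm{\psi(Z(t))-Z^*(t)}\le\gamma s^{k+2}/4 .
\end{equation*}
For such $t$, both $Y_k$ and $\Phi_k$ are bounded by $\gamma/4<1/2$. As
$\arcsin$ is $2$-Lipschitz on $[-\frac12,\frac12]$, in either case we
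obtain, for real $t$,
\begin{equation*}
\norm{Y_k(t)-\arcsin\Phi_k(t)}\le\delta:=\gamma s^{k+2}/2 .
\end{equation*}

If $\tau>r/2$, then $T<40k\tau$ and we are done. Otherwise take $t=\tau$,
and let $X_k$ be the Taylor polynomial of degree $k$ of $x$.
Truncating~\eqref{eq:balance} gives $B\cA\Phi_k(t)=t\omega$. So
Lemma~\ref{lem:cut} applies with $w=x-X_k$, $c=\sin y-\Phi_k$, and this
$\delta$. It yields
\begin{equation*}
\gamma=\norm{y(\tau)}\le\gamma/4+n\gamma(\tau/r)^{k+2}/2 .
\end{equation*}
Hence $r\le n^{1/(k+2)}\tau$, which proves the claim.
\end{proof}

\begin{remark}
The convergence condition in~\cite[Theorem~5]{JHB} is
$\norm{t\eta}<h(\norm{I-\prj})$, where $h(s)$ decays like $s^{-1/2}$.
Lemma~\ref{lem:cut} gives $\norm\prj\le n-1$, and $\eta=\prj f$. Inserting
these bounds into that condition gives a radius of order $n^{-3/2}\tau$.
Part (i) raises this to $n^{-1}\tau$, and the next section shows that the
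exponent cannot be improved further.
\end{remark}

\section{Worst-case networks}

A large linear response alone gives only $\tau_k=O(k/\norm\eta)$, which
deteriorates with $k$. The following subgraph removes the dependence on
$k$.

A \emph{probe} between nodes $p$ and $q$ consists of a new node $z$ and
four internally disjoint paths: two of length two from $p$ to $z$, one of
length two from $z$ to $q$, and one of length four from $p$ to $q$. All its
edges have the same weight. Its seven interior nodes have zero natural
frequency and no other edges. Let $y_1,y_2,y_3$ be the edge angles on these
three kinds of path, oriented so that $4y_3=x_q-x_p$. The balance equations
give
\begin{equation}\label{eq:probe}
2\sin y_1=\sin y_2,\qquad y_1+y_2=2y_3 .
\end{equation}
We call $K=|y_3'(0)|$ the \emph{sensitivity} of the probe. The next lemma
is proved in the Appendix.

\begin{lemma}[\textbf{Probe}]\label{lem:probe}
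There are an absolute constant $C_0$ and constants $C_\delta$, depending
only on $\delta\in(0,1]$, such that in every network containing a probe of
sensitivity $K>0$:
\begin{enumerate}[(i)]
\item $\hat\rho\le C_0/K$;
\item if an angle or flow test of any order accepts a subset of $[0,T]$ of
  measure at least $\delta T$, then $T\le C_\delta/K$. In particular,
  $\tau_k,\hat\tau_k\le C_1/K$ for every $k$.
\end{enumerate}
\end{lemma}\smallskip

We therefore need a phase difference that has slope of order $n$ at $t=0$
but stays small on $[0,1]$. The two ends of a long path have the right
slope. We will fold their phase difference repeatedly, dividing its
amplitude by about three each time while almost preserving the slope.

Set $\gamma_0=\gamma/2$. Start from a network that has a solution for all
$|t|\le1$ with angles at most $\gamma_0$ in modulus. An \emph{attachment}
adds a connected weighted graph that meets the existing graph in exactly
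two nodes. Its new nodes have zero natural frequency. After a sequence of
attachments, \emph{ideal phases} are obtained by keeping all earlier phases
unchanged at each step, and satisfying the balance equations of the new
nodes within the graph just attached.

\begin{lemma}[\textbf{Weak coupling}]\label{lem:weak}
Suppose that a finite sequence of attachments has ideal phases that are
smooth on $[-1,1]$, with all angles at most $\gamma_0$ in modulus. Multiply
the weights of the $j$th attachment by $\nu^j$. For small $\nu>0$ the
resulting network has a solution on $[-1,1]$, whose angles converge to the
ideal angles in $C^1[-1,1]$ as $\nu\to0$.
\end{lemma}\smallskip
\begin{proof}
Fix the phase of one original node and drop its equation, which is
redundant. Divide the equation of each node created at step $j$ by $\nu^j$.
The system is now polynomial in $\nu$, and at $\nu=0$ the ideal phases
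solve it. There its Jacobian is block triangular. The diagonal blocks are
proper principal submatrices of Laplacians of connected graphs with
positive weights $a_e\cos y_e$, so they are invertible for all
$t\in[-1,1]$. The implicit function theorem in $C^1[-1,1]$ gives the claim.
\end{proof}

A \emph{module} on $[-M,M]$ is a sequence of attachments built on an input
pair $(p,q)$, together with an output pair $(\bar p,\bar q)$. We require
its ideal angles to be smooth functions of $v=x_q-x_p\in[-M,M]$, bounded by
$\gamma_0$. Its \emph{response} is the ideal value of
$x_{\bar q}-x_{\bar p}$ as a function of $v$. Its \emph{cost} is the number
of new nodes. Building one module on the output pair of another composes
their responses.

\begin{lemma}[\textbf{Folding}]\label{lem:fold}
There are $C,b>0$, depending only on $\gamma$, with the following property.
If $0<\epsilon\le1/10$ and $M\ge C\epsilon^{-b}$, there is a module on
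$[-M,M]$ of cost at most $C\epsilon^{-b}M$ whose response $F$ is odd and
satisfies, with $M^+=\max|F|$:
\begin{enumerate}[(i)]
\item $F'(0)\ge1-7\epsilon$;
\item $(1-7\epsilon)M/3\le M^+\le M/3$;
\item $F$ takes the values $\pm M^+$ with alternating signs at four
  increasing points.
\end{enumerate}
\end{lemma}\smallskip
\begin{proof}
\emph{Step 1: a divider.}
Given a ratio $\lambda>0$ and an amplitude $\mu\ge\gamma_0$, let
$\ell=\lceil\mu/\gamma_0\rceil$. Attach a path from $p$ to $q$ consisting
of $\ell$ edges of weight $\lambda$ followed by $\ell$ edges of weight $1$.
Its cost is at most $4\mu/\gamma_0$. For $|v|\le\mu$, its middle node $z$
satisfies $x_q-x_z=\ell\,d_\lambda(v/\ell)$, where
\begin{equation*}
d_\lambda(s)=\arctan\frac{\lambda\sin s}{1+\lambda\cos s}
\end{equation*}
solves $\lambda\sin(s-d_\lambda)=\sin d_\lambda$. On $[-\gamma_0,\gamma_0]$
the function $d_\lambda$ is odd, and
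\begin{equation*}
d_\lambda'(s)=\frac{\lambda^2+\lambda\cos s}{1+\lambda^2+2\lambda\cos s}
\in(0,1).
\end{equation*}
In particular all angles are bounded by $\gamma_0$. Also $d_\lambda(s)$
tends uniformly to $0$ as $\lambda\to0$, and to $s$ as $\lambda\to\infty$.

For $d=d_2$ and $0\le s\le\gamma_0$, we have $\frac23\le d'(s)\le\frac45$
and
\begin{equation*}
d''(s)=\frac{6\sin s}{(5+4\cos s)^2}\ge\frac{s}{22}.
\end{equation*}
Hence $(d(s)/s)'=\int_0^1\xi\,d''(s\xi)\,d\xi\ge s/66$. Now take
$s=\mu/\ell\in[\gamma_0/2,\gamma_0]$, and consider the normalized map
$\psi(u)=d(su)/d(s)$ on $[0,1]$. Integrating from $su$ to $s$ and using
$d(s)\le s$, we find
\begin{equation*}
\psi(u)\le u\big(1-c_0(1-u)\big),\qquad c_0=\gamma_0^2/528 .
\end{equation*}
Then $1-\psi(u)\ge(1-u)(1+c_0u)$, and so for $0\le u<1$,
\begin{equation}\label{eq:odds}
\frac{\psi(u)}{1-\psi(u)}\le\frac{1}{1+c_0}\cdot\frac{u}{1-u}.
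\end{equation}

\emph{Step 2: trimming the top of the range.}
Let $r$ be the least integer with $(1+c_0)^{-r}\le\epsilon^2$, and put
$\delta=(2/3)^r$. Then $\delta\ge\frac23\epsilon^b$, where
$b=2\log(3/2)/\log(1+c_0)$.

For $\mu\ge\gamma_0/\delta$, attach $r$ dividers of ratio $2$. The first
runs from $p$ to $q$ and has amplitude $\mu$. Each later one runs from the
preceding middle node to $q$, and its amplitude is the phase difference of
these two nodes at $v=\mu$. Successive amplitudes shrink by factors in
$[\frac23,\frac45]$. So they all are at least $\gamma_0$, and the total
cost is at most $20\mu/\gamma_0$.

Let $z$ be the last middle node and $\Delta(v)=x_q-x_z$. Then $\Delta$ is
odd, $0<\Delta'<1$, and
$\delta\mu\le\Delta(\mu)\le(4/5)^r\mu\le\epsilon\mu$. The map
$u\mapsto\Delta(\mu u)/\Delta(\mu)$ is a composition of $r$ maps
satisfying~\eqref{eq:odds}, so it is at most $\epsilon^2u/(1-u)$. Therefore
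\begin{equation}\label{eq:trim}
\Delta(v)\le\epsilon\,\frac{\Delta(\mu)}{\mu}\,v
\qquad\text{for }0\le v\le(1-\epsilon)\mu .
\end{equation}
With output pair $(p,z)$, this is a module on $[-\mu,\mu]$ with increasing
response $v-\Delta(v)$.

\emph{Step 3: a limiter.}
Take $C$ large enough that $\delta M/3\ge\gamma_0$. Compose modules from
Step 2 with amplitudes $\mu_0=M$ and $\mu_{i+1}=\mu_i-\Delta_i(\mu_i)$.
Stop at the first $N$ with $\mu_N<M/3$. Each module lowers the amplitude by
at least $\delta M/3$, so $N\le3/\delta$. The composite response $\Lambda$
is odd, $0<\Lambda'<1$, and $\Lambda(M)=\mu_N$.

Let $0\le v\le(1-\epsilon)M/3$. The input of every module lies in $[0,v]$,
and $\mu_i\ge M/3$ for $i<N$. Hence~\eqref{eq:trim} gives
\begin{equation}\label{eq:loss}
v-\Lambda(v)\le\epsilon v\sum_{i<N}\frac{\mu_i-\mu_{i+1}}{\mu_i}
\le3\epsilon v .
\end{equation}

\emph{Step 4: a balanced fold.}
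Let $(p,z)$ be the output pair of the limiter. Attach a divider of ratio
$\lambda$ and amplitude $M$ from $z$ to $q$. With
$\ell=\lceil M/\gamma_0\rceil$, its middle node $\bar q$ satisfies
\begin{equation*}
x_{\bar q}-x_p=\Lambda_\lambda(v)
:=v-\ell\,d_\lambda\big((v-\Lambda(v))/\ell\big).
\end{equation*}
This function is odd, $0<\Lambda_\lambda'<1$, and
$\Lambda_\lambda\ge\Lambda$ on $[0,M]$. Build a second copy of the whole
construction with $p$ and $q$ exchanged. It gives a node $\bar p$ with
$x_{\bar p}-x_q=-\Lambda_\lambda(v)$. The output pair $(\bar p,\bar q)$ has
the odd, $1$-Lipschitz response
\begin{equation*}
F_\lambda(v)=2\Lambda_\lambda(v)-v .
\end{equation*}
The cost is at most $2(60/\delta+4)M/\gamma_0$, which is at most
$C\epsilon^{-b}M$ for large $C$.

The sum of the maximum and the minimum of $F_\lambda$ over $[0,M]$ is
continuous in $\lambda$. It tends to $M$ as $\lambda\to0$. As
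$\lambda\to\infty$, $F_\lambda$ tends to $2\Lambda(v)-v$, which is at most
$\mu_N$ on $[0,M]$ and equals $2\mu_N-M$ at $M$. The limit of the sum is
thus at most $3\mu_N-M<0$. Choose $\lambda$ so that the sum is zero, and
put $F=F_\lambda$.

By~\eqref{eq:loss}, $F(v)\ge(1-6\epsilon)v$ on $[0,(1-\epsilon)M/3]$. This
proves (i) and the lower bound in (ii). By the choice of $\lambda$, $F$
attains both $M^+$ and $-M^+$ on $(0,M]$, and oddness gives (iii). Finally,
$F(0)=0$ and $|F'|\le1$ force $3M^+\le M$.
\end{proof}

We can now prove the main result.

\begin{theorem}[\textbf{A linear gap at every order}]\label{thm:main}
For each $\gamma\in(0,\pi/2)$ there are $C,c>0$ and, for all large $n$, a
weighted network with $n$ nodes and only two nonzero natural frequencies
such that:
\begin{enumerate}[(i)]
\item $\rho\le\hat\rho\le C\tau/n$, and $\tau_k,\hat\tau_k\le C\tau/n$ for
  every $k$;
\item the fraction of $[0,\tau]$ accepted by the angle or flow test of
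  order $k$ tends to zero as $n\to\infty$, uniformly in $k$;
\item for some edge $e$, every real rational function $R$ with
  $|R-y_e|<\gamma/5$ on $[0,\tau]$ has degree at least $cn$.
\end{enumerate}
\end{theorem}\smallskip
\begin{proof}
Let $J\ge1$, and let $D\ge2$ be an integer, depending only on $\gamma$, to
be fixed below. Start with a path of $D3^J$ unit edges whose ends have
natural frequencies $\pm\sin\gamma_0$. The phase difference of its ends is
\begin{equation*}
V_0(t)=D3^J\arcsin(t\sin\gamma_0),
\end{equation*}
with amplitude $M_0=D3^J\gamma_0$ on $[-1,1]$. For $j=0,\dots,J-1$, build
on the current pair the module of Lemma~\ref{lem:fold} with $M=M_j$ and
\begin{equation*}
\epsilon_j=\tfrac1{100}\big(1+\min\{j,J-j\}\big)^{-2}.
\end{equation*}
Call its response $F_j$, and set $V_{j+1}=F_j\circ V_j$ and
$M_{j+1}=M_j^+$. Since $7\sum_j\epsilon_j<1/2$, induction gives
\begin{equation*}
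\tfrac12D\gamma_03^{J-j}\le M_j\le D\gamma_03^{J-j}.
\end{equation*}
We have $\epsilon_j^{-b}\le100^b(1+J-j)^{2b}=O(3^{J-j})$. So one choice of
$D$ meets the hypothesis of Lemma~\ref{lem:fold} at every step, for all
$J$. We also have $\epsilon_j^{-b}\le100^b(1+j)^{2b}$, so the total cost is
\begin{equation*}
O\Big(3^J\sum_{j\ge0}(1+j)^{2b}3^{-j}\Big)=O(3^J).
\end{equation*}

Attach a path of $D$ equal edges to the final output pair. Let $e$ be one
of its edges, and attach a probe to the ends of $e$. The ideal angle
$y_e=V_J/D$ has amplitude in $[\gamma/4,\gamma/2]$ and slope at least
$\frac12 3^J\sin\gamma_0$ at zero. The ideal probe angles are $y_3=y_e/4$,
$y_2=d_2(y_e/2)$, and $y_1=y_e/2-y_2$, all bounded by $\gamma_0$.

Suppose that $V_j$ takes the values $\pm M_j$ alternately at $N+1$
increasing points. Between consecutive ones it passes through the four
points of Lemma~\ref{lem:fold}(iii), in increasing or decreasing order.
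After discarding one repeated value at each of the $N-1$ turns, we see that
$V_{j+1}$ takes the values $\pm M_{j+1}$ alternately at $3N+1$ points. Thus
$V_J$ has $3^J+1$ such points in $[-1,1]$. By oddness it has at least
$3^J/2$ in $(0,1]$.

Now apply Lemma~\ref{lem:weak} with $\nu$ small enough. In the resulting
network $\tau\ge1$, and the probe has sensitivity
$K\ge3^J\sin(\gamma_0)/10$. Moreover, $y_e$ is alternately above $\gamma/5$
and below $-\gamma/5$ at $3^J/2$ or more points of $(0,1]$. Given a large
$n$, choose the largest $J$ for which our $O(3^J)$ bound on the number of
nodes is at most $n$. Add leaves of zero frequency to the initial path to
reach exactly $n$ nodes; their angles vanish identically. Then $3^J$ and
$K$ are at least positive constants times $n$.

Part (i) follows from Lemma~\ref{lem:probe} and $\tau\ge1$. For part (ii),
if a test accepts a fraction $\delta$ of $[0,\tau]$, then
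$K\le K\tau\le C_\delta$, which fails for large $n$. For part (iii), $R$
has no pole in $[0,1]$ and has the sign of $y_e$ at the alternation points.
It therefore has at least $3^J/2-1$ zeros.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Part (ii) shows that the gap does not come from defining $\tau_k$ by
  the first rejected load. Every test rejects most of the interval
  $[0,\tau]$, although the network synchronizes on all of it.
\item Part (iii) covers Pad\'e approximants of the edge angles, and its
  order is optimal. With $f$ as in the proof of Theorem~\ref{thm:bounds},
  apply Lemma~\ref{lem:cut} to $w=x'(t)$ and $c=y'\cos y-f$. This gives
  $\norm{y'}\le(n-1)\tan(\gamma)/\tau$ on $[0,\tau]$, for every network. By
  Jackson's theorem, a function with Lipschitz constant $H$ on $[0,\tau]$
  is within $O(H\tau/d)$ of a polynomial of degree $d$. So degree $O(n)$
  always suffices for error below $\gamma/5$.
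\end{enumerate}
\end{remark}\smallskip

Lemma~\ref{lem:weak} introduces very small weights. They are not needed for
a polynomial gap.

\begin{theorem}[\textbf{Unweighted graphs}]\label{thm:unweighted}
For each $\gamma\in(0,\pi/2)$ there are $c>0$ and arbitrarily large
networks on series-parallel graphs with unit weights such that $\hat\rho$,
$\tau_k$, and $\hat\tau_k$ are at most $n^{-c}\tau$ for every $k$.
\end{theorem}\smallskip
\begin{proof}
Choose positive integers $a,b,N$ such that
\begin{equation*}
\frac ba\ge2\cos\frac{\gamma_0}2,\qquad
\xi:=1+\frac{b}{2a}+\frac2N<2 .
\end{equation*}
Take nodes $o,z_0,\dots,z_J$, with a probe between $o$ and $z_0$. For
$1\le j\le J$, join $z_j$ to $z_{j-1}$ by $aN^j$ new paths of length $2^j$,
and join $z_{j-1}$ to $o$ by $bN^j$ new paths of length $2^{j+1}$. The
natural frequency is $1$ at $z_J$, $-1$ at $o$, and zero elsewhere. Then
$n=O((2N)^J)$.

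For $t\in[0,\tau]$, the phases are the potentials of a two-terminal
series-parallel resistor network with positive conductances
$\sin(y_e)/y_e$. So all currents run from $z_J$ towards $o$. Let
$\alpha_j,\beta_j\ge0$ be the edge angles on the two kinds of path at level
$j$, and let $u_j=x_{z_j}-x_o$. Then
\begin{equation*}
u_j=2^j(\alpha_j+2\beta_j),\qquad u_{j-1}=2^{j+1}\beta_j .
\end{equation*}
Balance at $z_{j-1}$ gives $a\sin\alpha_j\ge b\sin\beta_j$. Hence
$\beta_j\ge\gamma_0/2$ implies $\alpha_j\ge\gamma_0$.

It follows that $u_j<2^j\gamma$ implies $\alpha_j<\gamma$,
$\beta_j<\gamma_0/2$, and $u_{j-1}<2^{j-1}\gamma$. If $\alpha_J<\gamma_0$,
then $\beta_J<\gamma_0/2$ and $u_J<2^J\gamma$. By downward induction all
angles, including those in the probe, are then below $\gamma$. So
$\alpha_J\ge\gamma_0$ at $t=\tau$, and $\tau\ge aN^J\sin\gamma_0$.

In the linearization at $t=0$, the paths from $z_j$ to $z_{j-1}$ have joint
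resistance $R_j=2^j/(aN^j)$. The level-$j$ paths from $z_{j-1}$ to $o$ have
conductance $b/(2aR_j)$. The lower levels have conductance at most
$1/R_{j-1}$; for $j=1$ this holds with $R_0=1/a$, because the probe has
conductance $7/12$. Thus $u_j'(0)\le\xi u_{j-1}'(0)$. Since
$u_J'(0)\ge R_J$,
\begin{equation*}
K\tau=\tfrac14u_0'(0)\,\tau\ge\tfrac14(2/\xi)^J\sin\gamma_0 .
\end{equation*}
For large $J$, Lemma~\ref{lem:probe} gives the claim with any
$0<c<\log(2/\xi)/\log(2N)$.
\end{proof}

We finish with networks on which the tests accept too much. The
construction extends the use of cycles in~\cite{DCB} by cancelling all
terms up to order $k$.

\begin{theorem}[\textbf{Overestimation on cycles}]\label{thm:cycle}
For every $\gamma\in(0,\pi/2)$, every $k$, and every
$n>(9/\sin\gamma)^{k+2}$, there is a network on a weighted $n$-cycle with
\begin{equation*}
\tau_k,\hat\tau_k\ge\frac{\sin\gamma}{10}\,n^{1/(k+2)}\,\tau .
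\end{equation*}
\end{theorem}\smallskip
\begin{proof}
Put $N=k+2$ and $b=\lfloor(n-1)/2^N\rfloor$, so that $b2^N\ge n/2$. Take a
consistently oriented path with $n-1$ unit edges. For $0\le i\le N$, set
$f_e=(-1)^i(1-2i/N)$ on $b\binom Ni$ of the edges. Set $f_e=0$ on the rest,
and let $\omega=Bf$. For $0\le t<1$ the angles are $\arcsin(tf_e)$. Their
sum is the $N$th finite difference
\begin{align*}
V(t)&=b\sum_{i=0}^N(-1)^i\binom Ni\arcsin\big(t(1-2i/N)\big)\\
&=b(2t/N)^N\arcsin^{(N)}(\zeta)
\end{align*}
for some $|\zeta|\le t$. In particular $V(t)=O(t^N)$. The function
$\arcsin^{(N)}$ is even and has nonnegative Taylor coefficients. It is
therefore at least
\begin{equation*}
((N-2)!!)^2\ge(N-2)!\ge(N/\ee)^N/N^2\ge(N/6)^N .
\end{equation*}
Hence $V(t)\ge\frac n2(t/6)^N$. At $t_0=9n^{-1/N}<\sin\gamma$ this exceeds
$\pi/2$. Choose $t_1\in(0,t_0)$ with $\gamma<V(t_1)<\pi/2$.

Close the path with an edge of weight $\nu$. For small $\nu$, the implicit
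function theorem gives a solution in $U$ at load $t_1$ whose angle on this
edge exceeds $\gamma$. By uniqueness in $U$, we get $\tau<t_1<t_0$.

The Taylor coefficients at $t=0$ are continuous in $\nu$ at $\nu=0$. In
this limit $Y_k$ and $\Phi_k$ vanish on the closing edge. On the path they
are bounded by $\arcsin t$ and $t$, respectively. So, for small $\nu$, both
tests accept $[0,0.9\sin\gamma]$. Dividing by $t_0$ gives the result.
\end{proof}

\section{Conclusion}

For a fixed angle limit $\gamma\in(0,\pi/2)$ and a fixed order $k$, the
ratio $\tau_k/\tau$ over weighted networks with $n$ nodes has infimum of
order $1/n$ and supremum of order $n^{1/(k+2)}$. Raising the order
therefore reduces the exponent of the worst overestimate but leaves that of
the worst underestimate unchanged. No convergence theorem valid for all
weighted networks can cover more than an $O(1/n)$ fraction of $[0,\tau]$.
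The accuracy observed on the IEEE test cases must thus depend on further
properties of those instances. We have not determined the best exponent for
unweighted graphs, or whether the factor $k$ in
Theorem~\ref{thm:bounds}(iii) is necessary.

\section*{Appendix}

Here we prove Lemma~\ref{lem:probe}. The flows in a probe satisfy a
polynomial identity that forces one of them to omit two values, and this
property survives truncation. For the angle tests we also need to control
the sine of a truncated angle. The next lemma does so by a minimum-modulus
argument in the style of Cartan.

\begin{lemma}\label{lem:exp}
For $A\ge1$, put $\bar A=4A^3(8\ee)^{12}$ and $r_0=1/(2\bar A^2)$. Let
$k\ge3$, and let $W,P,Q$ be polynomials of degree at most $6k$, bounded by
$A^k$ on the unit disk. Suppose that $W(0)=0$, $P(0)=Q(0)=1$, and
$P/Q=\ee^{\ii W}+O(t^k)$ as $t\to0$. Then $|\ee^{\pm\ii W}|\le\bar A^k$ on
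$|t|\le r_0$.
\end{lemma}\smallskip
\begin{proof}
The logarithmic derivative of $P\ee^{-\ii W}/Q$ is $E/(PQ)$, where
\begin{equation*}
E=P'Q-PQ'-\ii W'PQ=O(t^{k-1}).
\end{equation*}
By (F2), $|E|\le18kA^{3k}\le(4A^3)^k$ on the unit disk. The Schwarz lemma
then gives $|E(t)|\le(4A^3)^k|t|^{k-1}$ there.

Write $PQ=\prod_j(1-t/\zeta_j)$, with at most $12k$ factors. We have
$|1-t/\zeta|\ge|\sin(\arg t-\arg\zeta)|$, and the mean of $\log|\sin|$ is
$-\log2$. Hence $|PQ|\ge2^{-12k}$ along some ray from the origin.

On $|t|=r$ we also have $|1-t/\zeta|\ge\big|1-r/|\zeta|\big|$. The
logarithm of the right side has mean at least $-\log(8\ee)$ over
$r\in[r_0,2r_0]$. This is clear if $|\zeta|\ge4r_0$. Otherwise the right
side is at least $\big|r-|\zeta|\big|/(4r_0)$, and the integral of
$\log|s|$ over any unit interval is at least $-\log(2\ee)$. Hence
$|PQ|\ge(8\ee)^{-12k}$ on some circle $|t|=r\in[r_0,2r_0]$.

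On this circle, and on the part of the ray inside it,
$|E/(PQ)|\le\bar A^k(2r_0)^{k-1}\le1$. Each point of the circle is reached
from $0$ along these curves by a path of length less than one. Integration
gives $\big|\log|P\ee^{-\ii W}/Q|\big|\le1$ on the circle. There $|P/Q|$
and $|Q/P|$ are at most $A^{2k}(8\ee)^{12k}$, so
$|\ee^{\pm\ii W}|\le\bar A^k$. The maximum principle extends this bound to
the disk.
\end{proof}

\smallskip\noindent\emph{Proof of Lemma~\ref{lem:probe}.}
Put $V=2y_3$. Near $t=0$, equations~\eqref{eq:probe} give
\begin{equation}\label{eq:tan}
\tan y_1=\frac{\sin V}{2+\cos V},\qquad
\ee^{2\ii y_1}=\frac{2+\ee^{\ii V}}{2+\ee^{-\ii V}} .
\end{equation}
Thus $(5+4\cos V)\sin^2y_1=\sin^2V$. In terms of $s=\sin y_1$ and
$\sigma=\sin y_3$, this reads
\begin{equation}\label{eq:quartic}
H(s,\sigma):=(9-8\sigma^2)s^2-4\sigma^2(1-\sigma^2)=0 .
\end{equation}
If $\sigma=\pm3/\sqrt8$, then $H=9/16$ for every $s$. Let $C_0$ be the
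constant in (F4) for these two values.

For part (i), $s$ and $\sigma$ are holomorphic on $|t|<\hat\rho$ and
satisfy~\eqref{eq:quartic} there. So $\sigma$ omits $\pm3/\sqrt8$, and
$K\hat\rho\le C_0$.

For part (ii), rescale the load so that $T=1$. We must bound $K$ in terms
of $\delta$ alone, and we may assume that $K\ge1$. By (F3), oddness, and
(F1), each entry of the polynomial used in the test is bounded by $A^k$ on
the unit disk, where $A=8\ee/\delta$. If $k=1$, this already gives
$K\le A$. So let $k\ge3$.

We claim that there are $r_1>0$ and $A_1\ge1$, depending only on $\delta$,
and holomorphic functions $\tilde s,\tilde\sigma$ on $|t|\le r_1$, such
that
\begin{equation}\label{eq:claim}
|\tilde s|,|\tilde\sigma|\le A_1^k,\qquad
\tilde s-s,\ \tilde\sigma-\sigma=O(t^{k+2}).
\end{equation}
For the flow test, take the corresponding entries of $\Phi_k$.

For the angle test, let $D=V-2y_1$. Differentiating~\eqref{eq:tan} gives
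$D'=3V'/(5+4\cos V)$. Solve this for $\cos V$, and differentiate once more
to find $\sin V$. The result is
\begin{equation*}
\ee^{\ii V}=
\frac{(3V'-5D')V'D'-3\ii(V''D'-V'D'')}{4V'(D')^2}.
\end{equation*}
At $t=0$ the numerator and denominator both equal $\frac49V'(0)^3$, whose
modulus exceeds one. Replace $V$ and $D$ by their Taylor polynomials
$\tilde V$ and $\tilde D$ of degree $k$, and divide the numerator and
denominator by this common value. This gives polynomials $P,Q$ of degree at
most $3k$ with $P(0)=Q(0)=1$. Since $V$ and $D$ are odd, the truncation
errors are $O(t^{k+2})$. Therefore
\begin{equation*}
\frac PQ=\ee^{\ii\tilde V}+O(t^k),\qquad
\frac{P(2Q+P)/3}{Q(2P+Q)/3}=\ee^{2\ii\tilde y_1}+O(t^k),
\end{equation*}
where $\tilde y_1$ is the Taylor polynomial of degree $k$ of $y_1$, and the
second identity uses~\eqref{eq:tan}. By (F2), all these polynomials are
bounded on the unit disk by $A_2^k$, with $A_2$ depending only on $A$.
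Apply Lemma~\ref{lem:exp} with $W=\tilde V$ and with $W=2\tilde y_1$. It
shows that $\tilde s=\sin\tilde y_1$ and $\tilde\sigma=\sin(\tilde V/2)$
satisfy~\eqref{eq:claim}. This proves the claim.

Finally, $H(\tilde s,\tilde\sigma)$ is bounded by $25A_1^{4k}$ on
$|t|\le r_1$. By~\eqref{eq:quartic} and~\eqref{eq:claim}, it vanishes to
order at least $k$ at zero. On the disk of radius $r_2=r_1/(50A_1^4)$, the
Schwarz lemma gives
\begin{equation*}
|H(\tilde s,\tilde\sigma)|\le25\cdot50^{-k}<9/16 .
\end{equation*}
So $\tilde\sigma$ omits $\pm3/\sqrt8$ on this disk. Since
$\tilde\sigma(0)=0$ and $|\tilde\sigma'(0)|=K$, fact (F4) gives
$K\le C_0/r_2$, a bound that depends only on $\delta$.\hfill$\blacksquare$

\end{document}
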